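# A Sharp Visibility Threshold for Equilibrium Play in Partially Observable Mean Field Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observable mean field learning, each agent sees a few other agents, keeps a Dirichlet posterior over the mean action, and responds to an average of $S$ posterior samples. We ask whether the mean action being estimated ever settles. We study a well-mixed continuum of greedy agents, each seeing $k$ others per step on average, in monotone matrix games with a unique, fully mixed equilibrium. Beliefs always converge, and in strictly monotone games so does actual play. In zero-sum games, seeing too much prevents this. In rock-paper-scissors, play converges from every start if

$$\frac{kS}{S+1}\le\frac{16\pi+12\sqrt3}{27}=2.6314\ldots,$$

and otherwise stays away from equilibrium from almost every start. One observed agent per step suffices in every three-action game of our class. With many actions, however, equilibrium play can be linearly unstable for all $k$ and $S$.

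## 1 Introduction

Mean field methods make learning with many agents tractable by replacing the other agents with their mean action [2, 3]. Subramanian, Taylor, Crowley and Poupart [1] removed the assumption that this mean action is observed. In their Partially Observable Mean Field $Q$-learning (POMFQ), an agent updates a Dirichlet distribution with the actions it can see and acts on an average of samples from it.

Theorem 2 of [1] bounds the error of this estimate by a term that vanishes with the number of samples. The argument takes the Dirichlet mean to be close to the current mean action. However, a posterior that accumulates observations describes past play, while current play is produced by everyone's response to such posteriors. This raises a question: **how many agents should each agent see, and how many samples should it draw, for the population to actually play the equilibrium?**

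Private observations make agents disagree by about $t^{-1/2}$ after $t$ steps. This disagreement is what allows greedy agents to split between actions. The error they share has the same order, so the outcome depends on constants.

Our contributions are to (1) prove that actual play converges in strictly monotone games, with no smoothing of the best response, (2) show that one observed agent suffices with three actions, (3) show that too much visibility prevents convergence in zero-sum games, (4) find the exact global threshold in rock-paper-scissors, and (5) exhibit games that no reduction in visibility makes linearly stable. The main text gives proof sketches, and Appendix A gives complete proofs.

## 2 Background Concepts

**Mean field games.** We consider stateless games with $L$ actions. Let $\Delta$ be the probability simplex in $\mathbb R^L$, and let $T=\{v:\sum_a v_a=0\}$. Action $a$ earns $Q(a,y)=(Ay)_a$ against the mean action $y\in\Delta$. A Nash equilibrium is a mean action supported on best responses to itself. The game is *monotone* if $v^\top Av\le0$ on $T$. It is *strictly monotone* if equality forces $v=0$, and *zero-sum* if equality holds throughout $T$.

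**POMFQ.** An agent with prior $\eta\in(0,\infty)^L$ and observed action counts $c$ draws $S$ independent samples from $\mathrm{Dir}(\eta+c)$. Their average $\tilde a$ replaces the mean action in its $Q$-function [1]. With a Fixed Observation Radius (FOR), it sees all agents within distance $r$. With Probabilistic Distance-based Observability (PDO), it sees an agent at distance $d$ with probability $\lambda e^{-\lambda d}$.

**Convergence of play.** Convergence of beliefs or time averages does not imply convergence of the actions taken [4, 5]. We say that *play converges* if the mean action $\bar a_t$ itself tends to the equilibrium.

## 3 Partially Observable Mean Field Play: FOR and PDO

To isolate the effect of the estimator, we give the agents the correct $Q$-function and let them act greedily. Counts accumulate over time, as in Algorithm 1 of [1], which initializes the Dirichlet only once. All agents use the same prior.

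The population is a well-mixed continuum. At each step, every agent sees a Poisson number of independently drawn agents, with mean $k>0$. If positions are redrawn each step as a planar Poisson process of density $\varrho$, then FOR gives $k=\pi r^2\varrho$ and PDO gives $k=2\pi\varrho/\lambda$.

The initial mean action $\bar a_0\in\Delta$ is arbitrary. At each later step an agent plays $I(\tilde a_t)$, where $I(y)=\arg\max_a(Ay)_a$. Its counts at step $t$ are independent Poisson variables with mean vector $n_t=k\sum_{s<t}\bar a_s$. Let $P(n)$ be the law of its action when the counts have mean $n$. Then

$$\bar a_t=P(n_t),\qquad n_{t+1}=n_t+k\bar a_t\qquad(t\ge1).$$

A *start* is a pair $(\eta,\bar a_0)$, and "almost every" refers to Lebesgue measure. Our thresholds depend on $k$ and $S$ only through

$$\kappa=\frac{kS}{S+1}.$$

## 4 Theoretical Results

We make two assumptions throughout.

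**Assumption 1.** The game is monotone.

**Assumption 2.** It has exactly one Nash equilibrium $x$, and all $x_a>0$.

Subtracting a constant from each column of $A$ changes no decision, so we normalize $x^\top A=0$. Then $Ax=0$, and uniqueness gives $\ker A=\ker A^\top=\mathbb Rx$. It follows that ties have probability zero, that $Av$ is a constant vector only for $v\in\mathbb Rx$, and that for some $c_0>0$,

$$\max_a(Av)_a\ge c_0\|v\|\qquad(v\in T).\tag{1}$$

Also $y^\top Ay\le0$ for all $y$, and zero-sum games have $A^\top=-A$.

**Theorem 1.** *For all $k$, $S$ and every start,*

$$\Big\|\frac1t\sum_{s<t}\bar a_s-x\Big\|+\mathbb E\|\tilde a_t-x\|=O(t^{-1/2}).$$

*Proof (Sketch).* We couple the posteriors before and after one observation and bound the growth of the best perceived payoff. ∎

Hence $\mathbb E\|\tilde a_t-\bar a_t\|=\|\bar a_t-x\|+O(t^{-1/2})$. The estimate tracks the true mean action exactly when play converges.

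To study play, we magnify the shared error:

$$z_t=\varepsilon_t\sum_{s<t}(\bar a_s-x),\qquad \varepsilon_t=\sqrt{\kappa/t}.$$

By Theorem 1, $z_t$ is bounded. On this scale private errors are asymptotically Gaussian. With $Z\sim N(0,\operatorname{diag}x)$ and $Y=A(z+Z)$, define

$$p_a(z)=\Pr(I(z+Z)=a),\qquad f=p-x,\qquad H(z)=\mathbb E\max_aY_a-\text{const},$$

where the constant makes $\min_TH=0$. We show in the appendix that $f$ has a unique zero $z^*$ in $T$, and that play converges if and only if $z_t\to z^*$.

**Theorem 2.** *Suppose that $\{v\in T:v^\top Av=0\}$ has dimension at most one, as it does in strictly monotone games. Then $\|\bar a_t-x\|=O(t^{-1/2})$ for all $k$, $S$ and every start.*

*Proof (Sketch).* The sequence $z_t$ follows the flow $\dot z=f(z)$, along which $H$ decreases. ∎

In a zero-sum game this flow conserves $H$, so the next order decides the outcome. Let $w_{ab}(z)$ be the density of a tie for first place between $a$ and $b$. That is, $w_{ab}$ is the density of $Y_b-Y_a$ at zero, times the conditional probability that no coordinate exceeds $Y_a$. Define $\tau_{ab\ell}(z)$ likewise for three-way ties, using the joint density of $(Y_b-Y_a,Y_\ell-Y_a)$. Both are positive and symmetric in their indices. Put

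$$K=\sum_{a<b}w_{ab}(e_a-e_b)(e_a-e_b)^\top,\qquad \omega_{ab\ell}=A_{ba}+A_{\ell b}+A_{a\ell},$$

$$g(z)=\frac\kappa2\big\|K^{1/2}AK^{1/2}\big\|_F^2-\frac12\sum_{a<b<\ell}\omega_{ab\ell}^2\,\tau_{ab\ell}-\frac{L-1}2.\tag{2}$$

One learning step multiplies volumes near $z$ by $1+g(z)/t+o(1/t)$. The first term of (2) is the overshoot of a discrete step, and the last comes from rescaling. The middle term appears because the spread of beliefs depends on what has been played. Let $\kappa^*(A)\in(0,\infty)$ be the value of $\kappa$ at which $g(z^*)=0$.

**Theorem 3.** *If $L=3$ and $\kappa\le1$, play converges from every start. This covers $k\le1$ with any $S$, and $k\le2$ with $S=1$.*

*Proof (Sketch).* An agent's action carries no more Fisher information than its belief. Together with Jensen's inequality, this shows that $g$ has negative integral over every sublevel set of $H$. These integrals govern the drift of $H(z_t)$. ∎

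**Theorem 4.** *In a zero-sum game with $\kappa>\kappa^*(A)$, the mean action has no limit, for almost every start.*

*Proof (Sketch).* Volumes near $z^*$ grow without bound, so only a null set can remain there. ∎

For odd $L$, the *cyclic game* is $(Ay)_a=y_{a-1}-y_{a+1}$, with indices modulo $L$. It satisfies both assumptions with uniform $x$. The case $L=3$ is rock-paper-scissors, where we obtain our main result.

**Theorem 5.** *In rock-paper-scissors, $\kappa^*=(16\pi+12\sqrt3)/27$.*

*(a) If $\kappa\le\kappa^*$, play converges from every start. Moreover, $\|\bar a_t-x\|=O(t^{-\gamma})$ for every $\gamma<\min\{\frac12,\frac{27}{32\pi}(\kappa^*-\kappa)\}$.*

*(b) If $\kappa>\kappa^*$, then $\liminf_t\|\bar a_t-x\|\ge d(\kappa)>0$ for almost every start, where $d$ is nondecreasing.*

*Proof (Sketch).* We compute $g$ and show that for $\kappa\le\kappa^*$ it is negative away from the origin. ∎

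For integer $k$, Theorem 5 reads as follows.

| Mean number of agents seen | Play converges for |
|---|---|
| 1 or 2 | every $S$ |
| 3 | $S\le7$ |
| 4 or 5 | $S=1$ |
| 6 or more | no $S$ |

In particular, for all $k\ge3$ and $S\ge8$, the error $\mathbb E\|\tilde a_t-\bar a_t\|$ has limit inferior at least $d(8/3)$, from almost every start. With accumulated counts, more observations and more samples therefore do not make the estimate accurate.

Lowering $k$ might seem to act like lowering a learning rate. The last theorem shows that it does not always restore stability. With a symmetric prior and $\bar a_0=x$, the cyclic game has the trajectory $\bar a_t\equiv x$.

**Theorem 6.** *For every $q>0$ there is an odd $L$ with the following property. For all $k$, $S$ and symmetric priors, and every sufficiently large $m$, the derivative along this trajectory satisfies $\|\partial\bar a_t/\partial z_m\|\ge t^q$ for all large $t$.*

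*Proof (Sketch).* The effect behind the middle term of (2) contracts volume but expands some Fourier modes, at a rate independent of $k$ and $S$. ∎

## 5 Related Work

Fudenberg and Kreps [4] and Jordan [5] emphasized that fictitious play can learn a mixed equilibrium without playing it. Standard remedies perturb payoffs [4, 6] or make players sample their own past play [7]. Standard guarantees for fictitious play in mean field games [8] concern averaged play. Our agents best respond to their estimates, and our results concern current play.

The closest work is that of Hopkins [9]. He aggregates fictitious play over a randomly matched population and obtains dynamics in the same class as evolutionary dynamics, with stability conditions for that class. The form $KA$ of our linearization and the mechanism of Theorem 2 follow this idea. Theorem 2 adds a global rate for the exact discrete process, in which the distribution of beliefs is itself generated by play. Zero-sum games are neutral at that order, and Theorems 3–6 resolve the next one. Perepelitsa [10] also derives a mean field model of population fictitious play.

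Fudenberg and Takahashi [11] and Hu, Soh and Piliouras [12] study heterogeneous beliefs under a fixed smooth response. There beliefs merge, and the limits are equilibria of a perturbed game. In our setting, vanishing disagreement is the only smoothing and the limit is an exact equilibrium. Sampling dynamics [13, 14] use a fresh sample at each revision and do not accumulate evidence.

Conserved energies [15], outward drift in discrete time [16] and volume expansion [17] are known for regularized learning in zero-sum games, and we borrow these viewpoints. The proof of Theorem 1 adapts the stability argument for following the perturbed leader [18]. Lemma 3 uses classical first-order averaging. We know of no earlier threshold of this kind in the number of observed agents, and no earlier appearance of the three-way tie term in (2).

## 6 Conclusion

Partial observation can make greedy agents play a mixed equilibrium, and better observation can undo this. In rock-paper-scissors we located the transition exactly.

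Our results concern a continuum with a known $Q$-function. They do not cover simultaneous learning of $Q$, or a fixed finite population, where realized noise can itself prevent convergence [19]. Theorem 6 establishes linear instability only, and the nonlinear behaviour of large cyclic games remains open.

## Appendix A: Proofs of the Theorems

We write $|n|=\sum_bn_b$, and $\varphi,\Phi$ for the standard normal density and distribution function. Constants may depend on $A,k,S,\eta$. A linear map from $\mathbb R^L$ into $T$ has the same trace on $T$ as on $\mathbb R^L$, so divergences of $T$-valued fields can be computed in either space.

We use three facts about Poisson counts $c$ with mean $n$.

- For $\psi$ of polynomial growth, $\partial_b\mathbb E\psi(c)=\mathbb E[\psi(c+e_b)-\psi(c)]$.
- The $j$th derivative in $n_b$ of the law of $c_b$ has $\ell^1$ norm at most $\sqrt{j!}\,n_b^{-j/2}$, by Cauchy–Schwarz and the norm of the Charlier polynomials.
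- $\mathbb E(1+c_b)^{-1}\le\min(1,1/n_b)$.

In particular,

$$\|\partial_bP(n)\|+\mathbb E(1+c_b)^{-1/2}\le C(1+n_b)^{-1/2}.\tag{3}$$

### A.1 Proof of Theorem 1

Let $\tilde a$ average $S$ samples of $\mathrm{Dir}(\alpha)$. Let $\pi(\alpha)$ be the law of $I(\tilde a)$, and put $V(\alpha)=|\alpha|\,\mathbb E\max_a(A\tilde a)_a$. We claim that

$$V(\alpha+e_b)-V(\alpha)\le\pi(\alpha+e_b)^\top Ae_b+C(1+\alpha_b)^{-1/2}.\tag{4}$$

Put $m=|\alpha|$. For $m<2$, (4) holds by boundedness. Otherwise take independent $G_a\sim\mathrm{Gamma}(\alpha_a)$ and $E\sim\mathrm{Exp}(1)$, and set

$$\theta=\frac G{|G|},\qquad\theta'=\frac{G+Ee_b}{|G|+E},\qquad w=\frac E{|G|+E},\qquad\mu=\frac{mw}{1-w}.$$

Then $\theta\sim\mathrm{Dir}(\alpha)$, $\theta'\sim\mathrm{Dir}(\alpha+e_b)$, and

$$(m+1)\theta'-m\theta=e_b+(1-\mu)(\theta'-e_b).$$

Since $w\sim\mathrm{Beta}(1,m)$, we have $\mathbb E|\mu-mw|=2m/(m^2-1)$. The ratio $w/\theta'_b=E/(G_b+E)$ is independent of $\theta'$, so $\mathbb E[mw\mid\theta']=m\theta'_b/(1+\alpha_b)$. This variable has mean $m/(m+1)$ and variance at most $1/(1+\alpha_b)$. Hence

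$$\mathbb E\big|1-\mathbb E[\mu\mid\theta']\big|\le C(1+\alpha_b)^{-1/2}.$$

Couple all $S$ samples independently in this way, and let $I'=I(\tilde a')$. The left side of (4) is at most $\mathbb E\,e_{I'}^\top A((m+1)\tilde a'-m\tilde a)$. Conditioning on the primed samples proves (4).

Let $F(n)=\mathbb EV(\eta+c)$. By (3) and (4),

$$\partial_bF(n)\le P(n)^\top Ae_b+C(1+n_b)^{-1/2}.$$

Put $R_t=\sum_b\sqrt{1+n_{t,b}}$. On the segment from $n_t$ to $n_{t+1}$, (3) gives $\|P(n)-\bar a_t\|\le C(R_{t+1}-R_t)$. Integrating along this segment,

$$F(n_{t+1})-F(n_t)\le k\,\bar a_t^\top A\bar a_t+C(R_{t+1}-R_t)\le C(R_{t+1}-R_t).$$

Thus $F(n_t)=O(\sqrt t)$. Jensen's inequality gives $F(n)\ge\max_a(A(\eta+n))_a$, so (1) yields $\|n_t-ktx\|=O(\sqrt t)$.

Finally, $\mathbb E\|c-n_t\|=O(\sqrt t)$, and a $\mathrm{Dir}(\alpha)$ sample has total variance at most $1/(1+|\alpha|)$. This gives the bound on $\tilde a_t$. ∎

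### A.2 Two lemmas on the rescaled dynamics

**Lemma 1.** *We have $\nabla H=A^\top f$ and $Dp=KA$. On $T$, the function $H$ is coercive with positive definite Hessian, and its minimizer $z^*$ is the only zero of $f$. In a zero-sum game, $\operatorname{div}p=0$ and*

$$\sum_a\partial_a^2p_a=-\sum_{a<b<\ell}\omega_{ab\ell}^2\,\tau_{ab\ell}.\tag{5}$$

*Proof.* Both $p$ and $H$ are Gaussian convolutions, so they are smooth, and $\nabla H=A^\top p=A^\top f$. The range of $A$ is $x^\perp$, which is complementary to the constant vectors. So $(Y_b-Y_a)_{b\ne a}$ is a nondegenerate Gaussian vector. Raising the mean of $Y_b$ lowers $p_a$ at rate $w_{ab}$ for $a\neq b$, which gives $Dp=KA$.

The Hessian $A^\top KA$ is positive definite on $T$, because the kernel of $K$ consists of the constant vectors. Coercivity follows from (1) and Jensen's inequality. At the minimizer, $A^\top f$ is orthogonal to both $T$ and $x$, so it vanishes, and $f\in\mathbb Rx\cap T=\{0\}$. Conversely, every zero of $f$ is a critical point of $H$.

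Now let $A$ be skew. Then $\operatorname{tr}KA=0$. Also $\partial_ap_a=-\sum_{b\ne a}A_{ba}w_{ab}$, so

$$\sum_a\partial_a^2p_a=\sum_{a<b}A_{ba}(\partial_b-\partial_a)w_{ab}.$$

Moving $z$ in the direction $e_b-e_a$ leaves the mean of $Y_b-Y_a$ fixed, and raises the mean of $Y_\ell-Y_a$ at rate $\omega_{ab\ell}$. Therefore

$$(\partial_b-\partial_a)w_{ab}=-\sum_{\ell\ne a,b}\omega_{ab\ell}\,\tau_{ab\ell}.$$

The product $A_{ba}\omega_{ab\ell}$ is symmetric in $a,b$, and $\omega$ is invariant under cyclic permutations. The three pairs in a triple thus contribute $-(A_{ba}+A_{\ell b}+A_{a\ell})\omega_{ab\ell}\tau_{ab\ell}$, which proves (5). ∎

Put $P_t(z)=P\big(kt(x+z/\sqrt{\kappa t})\big)$. Then $\bar a_t=P_t(z_t)$ and $z_{t+1}=\Psi_t(z_t)$, where

$$\Psi_t(z)=\sqrt{\tfrac t{t+1}}\,\big(z+\varepsilon_t(P_t(z)-x)\big).$$

**Lemma 2.** *Let $\varepsilon=\varepsilon_t$, $\sigma^2=1+1/S$, $m_3=(S+1)(S+2)/S^2$ and*

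$$\mathcal L=\sum_b\Big(\frac{\eta_b}{\sigma^2}\partial_b+\frac{m_3x_b}{6\sigma^4}\partial_b^3\Big).$$

*Uniformly on compact subsets of $T$,*

$$P_t=p+\frac\varepsilon\kappa\Big(\frac12\sum_bz_b\partial_b^2p+\mathcal Lp\Big)+O(\varepsilon^2),\tag{6}$$

*and the derivative of the remainder is $O(\varepsilon^{4/3})$.*

*Proof.* Put $N=kt$. The counts have mean $n=Nx+\sigma\sqrt N z$, and $\sigma/\sqrt N=\varepsilon/\kappa$.

*Step 1: removing the normalization.* Given $\alpha=\eta+c$, write the samples as $\theta^s=G^s/|G^s|$ with independent Gamma coordinates. Put $X_s=\sqrt N(\theta^s-x)$ and $W_s=|G^s|/|\alpha|$. Then $W_s$ is independent of $X_s$, with mean $1$ and variance $1/|\alpha|$. The agent plays $I(\sum_sX_s)$, while $I(\sum_sG^s)=I(\sum_sW_sX_s)$. We show that these two laws differ by $O(1/N)$.

Outside an event of probability $O(1/N)$, all $\alpha_b$ lie in $[Nx_b/2,2N]$. Let $h$ be the density of $X_s$ on $T$, which is $C^2$ for large $N$, and let $\zeta$ be its mean. The first two derivatives of $\log h$ in a direction $v\in T$ are

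$$N^{-1/2}\sum_bv_b\frac{\alpha_b-1-|\alpha|\theta_b}{\theta_b},\qquad -N^{-1}\sum_bv_b^2\frac{\alpha_b-1}{\theta_b^2}.$$

For these $\alpha$ and large $N$, both $X_s-\zeta$ and $1/\theta_b$ have uniformly bounded moments of each fixed order. The same then holds for the two derivatives. Hence

$$M:=\int(1+\|y\|^2)\big(h+\|\nabla h\|+\|\nabla^2h\|\big)\,dy\le C(1+\|\zeta\|^2).$$

The density of $wX_s$ is $h_w(y)=w^{1-L}h(y/w)$, and

$$\big\|h_w-h-(w-1)\,\partial_wh_w|_{w=1}\big\|_{L^1}\le CM(w-1)^2.$$

This follows from Taylor's theorem for $w\in[\frac12,2]$, and from the triangle inequality otherwise. Averaging over $w=W_s$ removes the linear term. Thus $X_s$ and $W_sX_s$ differ by $O(M/N)$ in total variation. Summing over $s$ and using $\mathbb E\|\zeta\|^2=O(1)$ completes this step.

*Step 2: expansion.* Let $\hat G=S^{-1}\sum_sG^s$. Unconditionally, its coordinates are independent. Each is the sum of a fixed Gamma variable of mean $\eta_b$ and an independent compound Poisson variable of intensity $n_b$. The jumps are Gamma variables with first three moments $1,\sigma^2,m_3$.

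We have $I(\hat G)=I(z+\xi)$ for $\xi=(\hat G-n)/(\sigma\sqrt N)$. Up to $O(\varepsilon^2)$, the first three cumulants of $\xi_b$ are

$$\frac\varepsilon\kappa\frac{\eta_b}{\sigma^2},\qquad x_b+\frac\varepsilon\kappa z_b,\qquad\frac\varepsilon\kappa\frac{m_3x_b}{\sigma^4}.$$

We use the Edgeworth expansion in total variation [20, Theorem 19.5]. Suppose that $U_i$ are i.i.d. with mean zero, variance one, finite fourth moment and a nonzero absolutely continuous component. Then the law of $j^{-1/2}\sum_{i\le j}U_i$ is within $O(1/j)$ of the signed density $\varphi-\mathbb EU_1^3\,\varphi'''/(6\sqrt j)$.

Now $\hat G_b$ is a sum of $\lfloor n_b\rfloor$ i.i.d. compound Poisson variables of intensity one and an independent remainder of bounded variance. After centring and scaling, that remainder changes the smooth approximating density by $O(1/N)$ in $L^1$. Expand in the mean and variance, multiply over $b$, and integrate the indicator of $I(z+\cdot)=a$. This gives (6).

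*Step 3: the derivative.* By the Poisson derivative bound, the third derivatives of $P_t$ are uniformly bounded on compact sets. So are those of the remainder in (6). Central differences with spacing $\delta$ bound its first derivative by $C(\varepsilon^2/\delta+\delta^2)$. Take $\delta=\varepsilon^{2/3}$. ∎

Since $z_t$ is bounded, $\bar a_t-x=f(z_t)+O(\varepsilon_t)$. By Lemma 1, play converges if and only if $z_t\to z^*$. Lemma 2 also gives

$$\Psi_t(z)=z+\varepsilon f+\varepsilon^2u+O(\varepsilon^3),\qquad \kappa u=-\frac z2+\frac12\sum_bz_b\partial_b^2p+\mathcal Lp,\tag{7}$$

where the remainder has derivative $O(\varepsilon^{7/3})$.

In a zero-sum game, every derivative of $p$ is divergence free, and $\operatorname{tr}(Df^2)=-\|K^{1/2}AK^{1/2}\|_F^2<0$. Using (5) and expanding the determinant on $T$, we obtain

$$g=\kappa\big(\operatorname{div}u-\tfrac12\operatorname{tr}(Df^2)\big),\qquad\log\det D\Psi_t=\frac gt+O(t^{-7/6}).\tag{8}$$

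### A.3 Proof of Theorem 2

Along $\dot z=f(z)$ we have $\dot H=f^\top Af\le0$. If $H$ is constant on a solution, the hypothesis confines its velocity to a fixed subspace of dimension at most one. The solution then moves along a line, and strict convexity forces it to be stationary. By LaSalle's principle, $z^*$ is globally asymptotically stable.

Fix $\delta>0$ and a compact sublevel set of $H$ containing all $z_t$. From some time $s_0$ on, the flow keeps this set within $\delta$ of $z^*$. By (7) and Gronwall's inequality, the iterates follow the flow with error $o(1)$ over any late block of steps with $\sum\varepsilon_s\in[s_0,s_0+1]$. Every large $t$ ends such a block. Hence $\limsup\|z_t-z^*\|\le\delta$, and so $z_t\to z^*$.

The same LaSalle argument applies to the linearized flow, using the quadratic part of $H$. So all eigenvalues of $Df(z^*)$ on $T$ have negative real part. In a suitable Euclidean norm, for some $c_1>0$ and large $t$,

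$$\|z_{t+1}-z^*\|\le(1-c_1\varepsilon_t)\|z_t-z^*\|+C\varepsilon_t^2.$$

Since $\varepsilon_t-\varepsilon_{t+1}=O(\varepsilon_t^3)$, induction gives $\|z_t-z^*\|=O(\varepsilon_t)$. ∎

### A.4 Proof of Theorem 3

When $L=3$, Theorem 2 covers every game that is not zero-sum. Assume that the game is zero-sum, and put

$$\Omega_h=\{z\in T:H(z)\le h\},\qquad\mathcal G(h)=\int_{\Omega_h}g.$$

**Lemma 3.** *If $\mathcal G<0$ on $(0,\infty)$, then $z_t\to z^*$. If $\mathcal G>0$ on $(0,h_1)$, then either $z_t\to z^*$ or $\liminf H(z_t)\ge h_1$.*

*Proof.* The compression of $A$ to the plane $T$ is a nonzero multiple of a right-angle rotation. So $f$ is a constant multiple of the rotated gradient of $H|_T$, and each curve $\partial\Omega_h$ with $h>0$ is a periodic orbit of $f$.

Differentiating $\nabla H\cdot f=0$ gives $f^\top\nabla^2H\,f=-\nabla H\cdot Df\,f$. By (7),

$$H(z_{t+1})-H(z_t)=\varepsilon_t^2\,\psi(z_t)+O(\varepsilon_t^3),\qquad\psi=\nabla H\cdot\big(u-\tfrac12Df\,f\big).$$

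By (8), the field in parentheses has divergence $g/\kappa$. The time average $\bar\psi(h)$ of $\psi$ over the orbit $\partial\Omega_h$ is a positive multiple of this field's outward flux. Hence $\bar\psi(h)$ has the sign of $\mathcal G(h)$.

Define $\chi$ on $T\setminus\{z^*\}$ by $f\cdot\nabla\chi=\psi-\bar\psi(H)$, with $\chi=0$ on a ray from $z^*$. The ray crosses each orbit once, transversally, and the right side has mean zero on each orbit. So $\chi$ is well defined and smooth.

Let $J\subset(0,\infty)$ be a nondegenerate compact interval. While $H(z_t)\in J$, the increments of $H(z_t)-\varepsilon_t\chi(z_t)$ equal $\varepsilon_t^2\bar\psi(H(z_t))+O(\varepsilon_t^3)$. During a stay in $J$ from $t$ to $t'$, therefore,

$$H(z_{t'})-H(z_t)=\sum_{t\le s<t'}\frac\kappa s\,\bar\psi(H(z_s))+O(t^{-1/2}).$$

The increments of $H(z_t)$ tend to zero. If $\mathcal G$ has a strict constant sign on $J$, it follows that $H(z_t)$ cannot stay in $J$ forever, and eventually cannot cross $J$ against that sign.

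In the first case of the lemma, the bounded sequence $H(z_t)$ falls below any $\delta>0$ infinitely often, and eventually cannot cross $[\delta,2\delta]$ upward. So it tends to zero.

In the second case, suppose that $\limsup H(z_t)>2\delta$, where $0<\delta<h_1/4$. The sequence eventually stays above $\delta$. It must then exceed $h_1-\delta$ infinitely often, and so it eventually stays above $h_1-2\delta$. Let $\delta\to0$. ∎

It remains to show that $\mathcal G<0$ when $\kappa\le1$. For $v\in T$, put $\Lambda=\sum_bv_bZ_b/x_b$. Differentiating the Gaussian density gives $(Df\,v)_a=\mathbb E[\Lambda\,\mathbf 1\{I(z+Z)=a\}]$. By Cauchy–Schwarz,

$$\sum_a\frac{(Df\,v)_a^2}{p_a}\le\mathbb E\Lambda^2=\sum_a\frac{v_a^2}{x_a}.$$

For $y$ in the interior of $\Delta$, the form $\sum_av_a^2/y_a$ on $T$ has determinant $1/(y_1y_2y_3)$ in the coordinates $(v_1,v_2)$. Writing $\Theta(y)=\sqrt{y_1y_2y_3}$, we get

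$$\det Df\le\Theta(p)/\Theta(x).$$

The function $\Theta$ is concave on $\Delta$. Indeed, with $r_a=v_a/y_a$, its second derivative along $v\in T$ is

$$\tfrac14\Theta\Big[\Big(\sum_ar_a\Big)^2-2\sum_ar_a^2\Big].$$

We may assume $\sum_ar_a\ge0$. Since $v\in T$, some $r_a$ is nonpositive, say $r_3$. Then $(\sum_ar_a)^2\le(r_1+r_2)^2\le2\sum_ar_a^2$.

Since $H$ is constant on $\partial\Omega_h$, the gradient of $H|_T$ has integral zero over $\Omega_h$. So does $f$, which means that $p$ has average $x$ on $\Omega_h$. By Jensen's inequality, the average of $\det Df$ on $\Omega_h$ is at most one.

A trace-free planar matrix $D$ satisfies $\operatorname{tr}(D^2)=-2\det D$, so (2) becomes

$$g=\kappa\det Df-\tfrac12\omega_{123}^2\tau_{123}-1.\tag{9}$$

Here $\omega_{123}=-(e_2-e_1)^\top A(e_3-e_1)\ne0$. Thus $\mathcal G(h)<(\kappa-1)\operatorname{area}(\Omega_h)\le0$, and Lemma 3 applies. ∎

### A.5 Proof of Theorem 4

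By Theorem 1, any limit of $\bar a_t$ equals $x$, so a limit requires $z_t\to z^*$. Since $g(z^*)>0$, (7) and (8) give a closed ball $U$ around $z^*$ and $g_0>0$ such that, for large $t$, the map $\Psi_t$ is injective on $U$ with determinant at least $1+g_0/t$.

For large $m$, consider the values of $z_m$ whose orbits stay in $U$ forever. The subsequent maps multiply the volume of this set by at least $\prod_{m\le s<t}(1+g_0/s)\to\infty$, while keeping its image inside $U$. The set is therefore null.

To pull these sets back to time one, we show that $P$ is real analytic in $(\eta,n)$. The Dirichlet integral extends $\pi(\alpha)$ holomorphically to $\operatorname{Re}\alpha_b>0$, with coordinates bounded by

$$\prod_b\big(\Gamma(\operatorname{Re}\alpha_b)/|\Gamma(\alpha_b)|\big)^S.$$

This bound does not increase when $\alpha_b$ increases by one. So the Poisson series for $P$ converges locally uniformly for complex $(\eta,n)$ with $\operatorname{Re}\eta_b>0$.

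Fix $t$. On $\{|n|=kt\}$, the Jacobian determinant of $n\mapsto n+kP(n)$ is thus analytic in $(\eta,n)$. Take $\eta=sy$, where $y$ is an interior point with a unique best response, and let $s\to\infty$. Each $\pi(\eta+c)$ tends to the same vertex. By dominated convergence, $DP\to0$, so the determinant tends to one and is not identically zero.

For almost every $\eta$, it follows that every $\Psi_t$ is a local diffeomorphism outside a null set, and hence pulls null sets back to null sets. Since $z_1=\sqrt\kappa(\bar a_0-x)$, a union over $m$ and Fubini's theorem finish the proof. ∎

### A.6 Proof of Theorem 5

*The function $g$.* By symmetry, $z^*=0$. On $T$, the matrix $A$ is $\sqrt3$ times a rotation, and $Y$ is a standard Gaussian vector with mean $y=Az$. Put $r=\|y\|$. For $\{a,b,\ell\}=\{1,2,3\}$, put $s_\ell=(y_a+y_b-2y_\ell)/\sqrt6$. Then $\sum s_\ell=0$ and $\sum s_\ell^2=\frac32r^2$.

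Let

$$R(s)=\frac{\Phi(s)}{\varphi(s)}=\int_0^\infty e^{sv-v^2/2}\,dv,\qquad R_\ell=R(s_\ell).$$

This function is increasing and satisfies $R'=1+sR$. Since $Y_a-Y_b$ and $Y_a+Y_b-2Y_\ell$ are independent,

$$w_{ab}=\frac1{\sqrt2}\,\varphi\Big(\frac{y_a-y_b}{\sqrt2}\Big)\Phi(s_\ell)=\frac{e^{-r^2/2}R_\ell}{2\sqrt2\,\pi}.$$

Similarly, $\tau_{123}=e^{-r^2/2}/(2\sqrt3\,\pi)$.

On $T$ we have $\det A=3$ and $\det K=3(w_{12}w_{13}+w_{12}w_{23}+w_{13}w_{23})$. Hence

$$\det Df=\frac9{8\pi^2}e^{-r^2}\,\Sigma,\qquad\Sigma=\sum_{a<b}R_aR_b.$$

At the origin this equals $\rho^2:=27/(16\pi)$. With $\omega_{123}=3$ and $\beta:=3\sqrt3/(4\pi)<1$, (9) reads

$$g=\kappa\det Df-\beta e^{-r^2/2}-1.$$

Therefore $\kappa^*=(1+\beta)/\rho^2=(16\pi+12\sqrt3)/27$.

*Convergence.* Along a ray from the origin,

$$r\,\partial_r\Sigma=\sum_{a<b}(s_a^2+s_b^2)R_aR_b-\sum_as_aR_a\le\tfrac32r^2\,\Sigma,$$

because $\sum_as_aR_a=\sum_as_a(R(s_a)-R(0))\ge0$. Integrating gives $\det Df\le\rho^2\nu$, where $\nu=e^{-r^2/4}$. For $\kappa\le\kappa^*$ and $z\ne0$,

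$$g\le(1+\beta)\nu-\beta\nu^2-1=-(1-\nu)(1-\beta\nu)<0.$$

Lemma 3 now gives $z_t\to0$.

*Rate.* Put $H_\varepsilon=H+\frac\varepsilon\kappa\mathcal LH$ and $f_\varepsilon=f+\frac\varepsilon\kappa\mathcal Lp$. Then $\nabla H_\varepsilon=A^\top f_\varepsilon$, so $\nabla H_\varepsilon\cdot f_\varepsilon=0$. By the implicit function theorem, $H_\varepsilon|_T$ has a nondegenerate local minimizer $z(\varepsilon)=O(\varepsilon)$, at which $f_\varepsilon$ vanishes. With $\varepsilon=\varepsilon_t$, let

$$v=z_t-z(\varepsilon),\qquad E_t=H_\varepsilon(z_t)-H_\varepsilon(z(\varepsilon)).$$

For large $t$, $E_t$ is comparable to $\|v\|^2$.

Let $B_{ab}=\partial_b^2p_a(0)$. The matrices $\nabla^2H(0)$, $Df(0)$ and $B$ commute with the cyclic shift. On $T$, the first is therefore scalar and the second multiplies lengths by $\rho$. By (5), the third satisfies $v^\top Bv=-\beta\|v\|^2$. Equation (7) gives

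$$z_{t+1}-z_t=\varepsilon f_\varepsilon(z_t)+\frac{Bv-v+o(\|v\|)}{2t}+O(\varepsilon^3).$$

Expand $H_\varepsilon$ to second order along this step. Replacing $\varepsilon_t$ by $\varepsilon_{t+1}$ costs a further $O(\varepsilon^3\|v\|+\varepsilon^6)$. We obtain

$$E_{t+1}=\Big(1-\frac{1+\beta-\kappa\rho^2+o(1)}t\Big)E_t+O\big(t^{-3/2}\sqrt{E_t}+t^{-3}\big).$$

For any $\delta>0$, the last term is at most $\delta E_t/t+C_\delta t^{-2}$. By induction, $E_t=O(t^{-2\gamma})$ whenever $2\gamma<\min\{1,\rho^2(\kappa^*-\kappa)\}$. Since $\|\bar a_t-x\|=O(\sqrt{E_t}+\varepsilon_t)$, part (a) follows.

*Non-convergence.* For $\kappa>\kappa^*$, let $h_1=\sup\{h:g>0\text{ on }\Omega_h\}$. This is positive, finite and nondecreasing in $\kappa$. By Theorem 4 and Lemma 3, $\liminf H(z_t)\ge h_1$ for almost every start. Take

$$d(\kappa)=\inf\{\|f(z)\|:z\in T,\ H(z)\ge h_1\}.$$

By convexity, $\|\nabla H\|\ge h_1/\operatorname{diam}\Omega_{h_1}$ on this set, so $d(\kappa)>0$. This proves (b). ∎

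### A.7 Proof of Theorem 6

Along the symmetric trajectory, $z_t=0$. Let $B_{ab}=\partial_b^2p_a(0)$. By (7),

$$D\Psi_t(0)=\mathrm{Id}+\Big(\varepsilon_tK(0)+\frac{(\mathcal LK)(0)}t\Big)A+\frac{B-\mathrm{Id}}{2t}+O(t^{-7/6}).$$

All these matrices commute with the cyclic shift, so the nonconstant Fourier modes diagonalize them on $T$. The matrix in parentheses is symmetric and $A$ is skew, so their product has imaginary eigenvalues. If $b_j$ is the eigenvalue of $B$ on mode $j\neq0$, that mode is multiplied in modulus by at least

$$1+\frac{\operatorname{Re}b_j-1}{2t}-O(t^{-7/6}).$$

Also $DP_t(0)\to K(0)A$, which is invertible on $T$. It thus suffices to show that $\max_{j\ne0}\operatorname{Re}b_j\to\infty$ as $L\to\infty$. Note that $B$ does not depend on $k$, $S$ or $\eta$.

Put $\xi=\sqrt L\,Z$ and $M=\max_a(\xi_{a-1}-\xi_{a+1})$. Differentiating the Gaussian density twice, and using $\Pr(I(\xi)=0)=1/L$, gives

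$$B_{0b}=\mathbb E[\xi_b^2-1\mid I(\xi)=0].$$

On the event $I(\xi)=0$, we have $\xi_1^2+\xi_{-1}^2\ge M^2/2$. By symmetry, conditioning on this event does not change the law of $M$. Fourier inversion gives

$$\sum_{j=0}^{L-1}\frac{1+\cos(2\pi j/L)}L\operatorname{Re}b_j=B_{00}+\frac{B_{01}+B_{0,-1}}2\ge\frac{\mathbb EM^2}4-2.$$

The weights are nonnegative and sum to one, and $b_0=0$ because $\sum_ap_a=1$. Finally, $M$ dominates the maximum of $(L-1)/2$ independent $N(0,2)$ variables, obtained from disjoint pairs of coordinates. Hence $\mathbb EM^2\to\infty$, which completes the proof. ∎
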